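# ALMOST EVERYWHERE SHARPNESS OF STRICT EFFICIENT SOLUTIONS IN CONVEX SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many strict efficient solutions of a set optimization problem can fail to be sharp. The objective is a cone-convex set-valued map with cone-bounded values on a convex subset of $\mathbb R^n$, $n\ge2$, and values are compared by the l-type less order relation. We prove that Lebesgue almost every strict minimizer of finite order is of order one. More precisely, let $\phi_\beta(t)=\exp(-|\log t|^\beta)$ for small $t$. Then almost every $\phi_\beta$-strict minimizer of every such map is sharp if and only if $\beta\le n/(n-1)$. Above this exponent, the conclusion fails for a map into $\mathbb R^2$ whose graph is compact and convex.

**Key words:** Set optimization, strict efficient solution, sharp minimizer, admissible function, cone-convex map, Nikodym set

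**Mathematics Subject Classification (2020):** 49J53, 90C29, 28A75

## 1. Introduction

Consider the set-valued optimization problem (SOP)
$$\operatorname{Min}_{x\in\Omega}F(x),$$
where $F:\Omega\subseteq\mathbb R^n\rightrightarrows Y$ and $Y$ is a normed space ordered by a cone $K$. Following Kuroiwa's set approach [13], we compare the values of $F$ by the l-type less order relation $\preceq_l$.

Strict minimizers were introduced by Auslender [2] and carried over to vector and set-valued problems in [3, 8, 12, 15]. Ha [11] defined $(\preceq_l,\phi)$-strict minimizers of (SOP), where an admissible function $\phi$ prescribes how fast the objective deteriorates away from the solution. The functions $t^k$ give strict minimizers of order $k$, and those of order one are called sharp. Sharp minimizers can be characterized by first-order conditions, and they survive perturbations with a small Lipschitz constant, see [6, 9, 11]. A strict efficient solution need not be sharp [11, Example 4.1 (iv)].

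These results concern one solution at a time. However, the strict efficient solutions of a convex set optimization problem may fill an open set. One can therefore ask whether the choice of $\phi$ matters at a typical solution: *for which $\phi$ is almost every $(\preceq_l,\phi)$-strict minimizer sharp?* We have not found this question in the literature.

In this paper, we show that the answer is governed by a critical exponent. Let $n\ge2$ and let $F$ be $K$-convex with $K$-bounded values. If
$$\log\frac1{\phi(t)}=O\big(|\log t|^{n/(n-1)}\big)\qquad(t\downarrow0),\tag{1}$$
then the $(\preceq_l,\phi)$-strict minimizers that are not sharp form a null set (Theorem 3.1). This covers all finite orders and requires no smoothness, no perturbation of $F$ and no restriction on $Y$ or $K$. The exponent in (1) cannot be increased, even for $Y=\mathbb R^2$ and $K=\mathbb R^2_+$ (Theorem 4.1).

The closest positive results known to us say that the relative boundaries of the faces of one convex body or function, or of the subdifferentials of one convex function, are negligible [4, 5, 14]. A set-valued map carries an infinite family of convex functions, and then negligibility can fail. Our counterexample is a set of the type found by Nikodym [16]: it has positive measure, and from each of its points starts a ray that meets it nowhere else. We build it by repeatedly lowering the apexes of thin pyramids. This is the idea of the Perron tree [17]; see [1, 7] for recent Kakeya constructions in higher dimensions. The additional task here is to find convex functions that increase along all the rays and whose growth is controlled. No result of these papers is used in our proofs.

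Section 2 collects auxiliary facts. Sections 3 and 4 contain the positive result and the counterexample, respectively, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

Throughout, $n\ge2$ and $d:=n-1$. We equip $\mathbb R^n$ and $\mathbb R^d$ with the maximum norm; Theorems 3.1 and 4.1 do not depend on this choice. Lebesgue measure is denoted by $|\cdot|$. For $v\in\mathbb R^d$ we put $\hat v:=(v,1)\in\mathbb R^n$.

Let $Y$ be a normed space with closed unit ball $\mathbb B$, and let $K\subset Y$ be a pointed closed convex cone with dual cone $K^*$. Unless otherwise stated, we assume that

- $\Omega\subseteq\mathbb R^n$ is convex;
- each $F(x)$ is nonempty and *$K$-bounded*, i.e. contained in $M+K$ for some bounded $M$;
- $F$ is *$K$-convex*, i.e. $\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K$ for $x_1,x_2\in\Omega$ and $\lambda\in[0,1]$.

### 2.2. Strict solutions

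We write $A\preceq_lB$ if $B\subseteq A+K$. A function $\phi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it is nondecreasing and vanishes exactly at $0$.

**Definition 2.1** ([11]). A point $\bar x\in\Omega$ is

(i) a *strict $\preceq_l$-efficient local solution* if $F(x)\not\preceq_lF(\bar x)$ for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$;

(ii) a *$(\preceq_l,\phi)$-strict local minimizer* if there is $\alpha>0$ such that, for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$,
$$F(x)+\alpha\phi(\|x-\bar x\|)\mathbb B\not\preceq_lF(\bar x).\tag{2}$$

In (ii), we say that $\bar x$ is *of order $k$* if $\phi(t)=t^k$, and *sharp* if $\phi(t)=t$. For $\beta>0$, let $\phi_\beta$ be the admissible function equal to $\exp(-|\log t|^\beta)$ on $]0,1]$ and to $1$ for $t>1$.

### 2.3. A half-distance on the feasible set

For $x,x'\in\Omega$, set
$$\rho(x,x'):=\sup_{y\in F(x)}\operatorname{dist}(y,F(x')+K).$$
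This is the positive part of the signed Hausdorff-type half-distance $h^l_{\Delta_{-K}}(F(x'),F(x))$ of [10, 11].

**Lemma 2.1.** *The following assertions hold.*

(a) *$\rho$ is finite, satisfies the triangle inequality, vanishes on the diagonal and is convex in its second variable. On each compact subset of $\operatorname{int}\Omega$, it is continuous and $\rho(x,x')\le L\|x-x'\|$ for some $L$.*

(b) *If $\lambda\ge0$ and $x+\lambda(x-x')\in\Omega$, then $\rho(x+\lambda(x-x'),x)\le\lambda\rho(x,x')$.*

(c) *$\bar x$ is a $(\preceq_l,\phi)$-strict local minimizer if and only if there is $\alpha>0$ with $\rho(\bar x,x)\ge\alpha\phi(\|x-\bar x\|)$ for all $x\in\Omega$ near $\bar x$.*

(d) *If $\bar x\in\operatorname{int}\Omega$ is not sharp, there is a unit vector $u$ such that $\rho(\bar x+tu,\bar x)=0$ for all $t\ge0$ with $\bar x+tu\in\operatorname{int}\Omega$.*

*Proof.* For $y^*\in K^*$ with $\|y^*\|\le1$, put $\varphi_{y^*}(x):=\inf_{y\in F(x)}\langle y^*,y\rangle$. These functions are convex and form a pointwise bounded family. Hence they are equi-Lipschitz on compact subsets of $\operatorname{int}\Omega$ [18, Theorem 10.6]. Since $F(x')+K$ is convex, the dual formula for the distance gives
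$$\rho(x,x')=\sup_{y^*}\big(\varphi_{y^*}(x')-\varphi_{y^*}(x)\big).$$
This yields (a), and (b) follows from the convexity of each $\varphi_{y^*}$.

Relation (2) holds if $\rho(\bar x,x)>\alpha\phi(\|x-\bar x\|)$ and fails under the opposite strict inequality. This proves (c).

For (d), use (c) to choose $x_i\to\bar x$, $x_i\ne\bar x$, with $\rho(\bar x,x_i)\le\|x_i-\bar x\|/i$. We may assume that $u_i:=(\bar x-x_i)/\|\bar x-x_i\|$ converges to some $u$. By (b), $\rho(\bar x+tu_i,\bar x)\le t/i$ for large $i$, and we pass to the limit. □

## 3. Almost every strict minimizer is sharp

**Theorem 3.1.** *Let $F$ be $K$-convex with $K$-bounded values, and let the admissible function $\phi$ satisfy (1). Then the set of $(\preceq_l,\phi)$-strict local minimizers of $F$ that are not sharp has Lebesgue measure zero.*

By Lemma 2.1 (d), a non-sharp minimizer dominates a ray. We enlarge these rays to cones of almost dominated points. We then show that the cones at different scales occupy disjoint sets whose measures are not summable.

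*Proof.* **Step 1. Reduction.** The boundary of $\Omega$ is null. By Lemma 2.1 (c), (d), the remaining points in question are covered by countably many compact sets $N$ which, after a permutation and a reflection of coordinates, have the following form.

There are a closed cube $B$, a number $r\in\,]0,1/2]$ such that the closed $r$-neighborhood of $B$ lies in $\operatorname{int}\Omega$, and an integer $a\ge1$. Put $\psi(t):=\exp(-a|\log t|^{n/d})$ and $\psi(0):=0$. The set $N$ consists of the points $b\in B$ such that
$$\rho(b,x)\ge\psi(\|x-b\|)\quad\text{whenever }\|x-b\|\le r,\tag{3}$$
$$\rho(b+t\hat v_b,b)=0\quad\text{for some }v_b\in[-1,1]^d\text{ and all }t\in[0,r].\tag{4}$$

Suppose that $|N|>0$. Let $L\ge1$ be as in Lemma 2.1 (a) for the $r$-neighborhood of $B$, and let $B'$ be the closed $r/2$-neighborhood of $B$. Fix a large number $s$ and put
$$\eta:=s^{-1/d},\qquad t_i:=(1+\eta)^ie^{-2s},\qquad \sigma:=\psi(t_0),\qquad I:=\lfloor s/(4\eta)\rfloor.$$
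Then $t_{I+2}\le e^{-3s/2}$ and $I\ge s^{n/d}/8$. Below, $c,C,C_1,\dots$ denote positive constants independent of $s$.

**Step 2. An approximate order.** For $q\in B'$ and $0<t\le r/4$, set
$$V_t(q):=\{v\in[-2,2]^d:\rho(q,q-t\hat v)\le\sigma t\},\qquad V_0(q):=\bigcup_tV_t(q).$$
The sets $V_t(q)$ are compact and convex, and they grow as $t$ decreases. Hence $V_0(q)$ is convex. If $p=q-t\hat v$ with $t>0$ and $v\in V_t(q)$, we write $p\prec q$ and call $p$ a *predecessor of $q$ at depth $t$*. Only depths at most $t_{I+2}$ will occur. We have:

(P1) The relation $\prec$ is transitive, and depths add.

(P2) If $v\in V_0(q)$, then $q\prec q+t\hat v$ for $t>0$.

(P3) No point of $N$ has a predecessor at a depth $t\ge t_0$.

These follow from the triangle inequality, from Lemma 2.1 (b), and from (3) with $\psi(t)\ge\sigma>\sigma t$, respectively.

For $b\in N$, let $q$ range over the points of which $b$ is a predecessor at depth $t_i$, and set
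$$\omega_i(b):=\max_q|V_{t_i}(q)|,\qquad \omega_i^*(b):=\sup_q|V_0(q)|.$$
Since $|V_t(\cdot)|$ is upper semicontinuous, the maximum is attained and both functions are Borel. By (4), the set $V_{t_i}(b+t_i\hat v_b)$ contains the cube with center $v_b$ and radius $\sigma/L$. Thus
$$(\sigma/L)^d\le\omega_i(b)\le4^d.\tag{5}$$

Let $b\prec q$ at depth $t_i$, let $v\in V_0(q)$, and put $q':=q+\eta t_i\hat v$. By (P1) and (P2),
$$b\prec q'\text{ at depth }t_{i+1},\qquad V_{t_{i+1}}(q')\supseteq\frac{V_{t_i}(q)+\eta v}{1+\eta}.\tag{6}$$
In particular, $\omega_{i+1}\ge(1+\eta)^{-d}\omega_i$.

**Step 3. A counting inequality.** For a Borel set $U\subseteq B'$, let $A_i(b,U):=\{v:b\prec b+t_i\hat v\in U\}$. Fubini's theorem and the substitution $q=b+t_i\hat v$ give
$$\int_N\frac{|A_i(b,U)|}{\omega_i(b)}\,db=\int_U\int_{V_{t_i}(q)}\frac{1_N(q-t_i\hat v)}{\omega_i(q-t_i\hat v)}\,dv\,dq\le|U|.\tag{7}$$
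Indeed, the denominator in the inner integral is at least $|V_{t_i}(q)|$.

If the points $q'$ of (6) lie in $U$ for all $v$ in a convex set $W\subseteq V_0(q)$, then
$$|A_{i+1}(b,U)|\ge(\eta/2)^d|W|.\tag{8}$$
Taking $U=B'$ and $W=V_0(q)$, we obtain
$$\int_N\frac{\omega_i^*}{\omega_{i+1}}\,db\le C\eta^{-d}.\tag{9}$$

For $0\le i<I$, let $G_i$ be the set of $b\in N$ such that
$$\omega_{i+2}(b)\le C_1\omega_i(b),\qquad\omega_{i+1}^*(b)\le C_1\eta^{-d}\omega_{i+2}(b).\tag{10}$$
The numbers $\log\big((1+\eta)^{2d}\omega_{i+2}(b)/\omega_i(b)\big)$ are nonnegative. By (5), their sum over $i<I$ is at most $2dI\eta+2d\log(4L/\sigma)\le CI$. Hence, if $C_1$ is large, the first inequality in (10) fails for at most $I/4$ indices for each $b$. By (9), the second fails on at most a quarter of $N$ for each $i$. Therefore,
$$\sum_{i<I}|G_i|\ge I|N|/2.\tag{11}$$

**Step 4. Points without close predecessors in $N$.** Let $b\in G_i$. Choose $q$ attaining $\omega_i(b)$ and put $V:=V_{t_i}(q)$. By John's theorem, there are a point $g$ and an ellipsoid $E$ centered at $0$ with $g+E\subseteq V\subseteq g+dE$. Take $v\in W:=g+E/2$ and put $q':=q+\eta t_i\hat v$.

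The convex set $V':=V_0(q')$ contains $v$ and, by (6), a translate of $E/2$. By (10), $|V'|\le C\eta^{-d}|E|$. A convex set containing a Euclidean ball of radius $1/2$ has volume at least a constant times its diameter. Making $E$ the unit ball by a linear map, we infer that
$$V'-V'\subseteq C_2\eta^{-d}E,\qquad\text{with }C_2\ge1.$$

Put $c_2:=1/(4C_2)$, and let $p=q'-\tau\hat w$ be a predecessor of $q'$ at a depth $\tau\le c_2\eta^nt_i$. Then $w\in V'$, and $p=q+(\eta t_i-\tau)\hat w'$ with
$$w'=v+\frac{\tau}{\eta t_i-\tau}(v-w)\in v+E/2\subseteq V.$$
Thus $b\prec q\prec p$, and (P1), (P3) give $p\notin N$.

Consequently, $q'$ belongs to the Borel set
$$U_i:=\{q'\in B':q'\text{ has a predecessor in }N\text{ at depth }t_{i+1}\text{ and none in }N\text{ at depths}\le c_2\eta^nt_i\}.$$
We have $|W|\ge c\,\omega_i(b)\ge c\,\omega_{i+1}(b)$ by (10) and $\omega_{i+1}\le2^d\omega_{i+2}$. So (7) and (8) yield $|U_i|\ge c\eta^d|G_i|$. By (11),
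$$\sum_{i<I}|U_i|\ge c\eta^dI\ge c/\eta.$$

**Step 5. Summation over scales.** The sets $U_i$ and $U_j$ are disjoint when $t_{i+1}\le c_2\eta^nt_j$. Hence a point lies in at most $C\eta^{-1}\log(1/\eta)$ of them, and their union $U(s)$ satisfies
$$|U(s)|\ge c/\log s.$$

Let $s'\ge2s$. A point of $U(s')$ has a predecessor in $N$ at a depth at most $e^{-3s}$ for the relation defined by $s'$. Since $\sigma$ decreases with $s$, this is also a predecessor for the relation defined by $s$. For large $s$ we have $e^{-3s}\le c_2\eta^nt_0$, so the point is not in $U(s)$.

Thus the sets $U(2^k)\subseteq B'$ are pairwise disjoint for large $k$, and $|U(2^k)|\ge c/k$. This contradicts $|B'|<\infty$. □

**Corollary 3.1.** *Let $F$ be $K$-convex with $K$-bounded values.*

(a) *Almost every strict local minimizer of finite order is sharp.*

(b) *Suppose in addition that, for some $\kappa>0$ and all $x_1,x_2\in\Omega$,*
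$$\tfrac12F(x_1)+\tfrac12F(x_2)+\kappa\|x_1-x_2\|^2\mathbb B\subseteq F\big(\tfrac{x_1+x_2}2\big)+K.$$
*Then almost every strict $\preceq_l$-efficient local solution is sharp.*

*Proof.* For (a), apply Theorem 3.1 with $\phi=\phi_{n/d}$. For (b), the inclusion $F(\bar x)\subseteq F(x)+2\kappa\|x-\bar x\|^2\mathbb B+K$ implies
$$F(\bar x)\subseteq\tfrac12F(\bar x)+\tfrac12F(x)+\kappa\|x-\bar x\|^2\mathbb B+K\subseteq F\big(\tfrac{\bar x+x}2\big)+K.$$
Hence every strict $\preceq_l$-efficient local solution is of order two, and (a) applies. □

**Example 3.1.** (i) *The exceptional set may be nonempty.* Let $a_0,\dots,a_n$ be the vertices of a simplex in $\Omega=\mathbb R^n$, let $K=\mathbb R^{n+1}_+$, and let $F(x)=\{(\|x-a_i\|_2^2)_{i=0}^n\}$. All points of the simplex are strict minimizers of order two. Its interior points are sharp and its boundary points are not.

(ii) *Convexity cannot be dropped.* Let $S\subset[0,1]$ be the Smith–Volterra–Cantor set. It has positive measure, and $|J\setminus S|\ge c|J|^2$ for all intervals $J\subseteq[0,1]$. On $\Omega=[0,1]^n$, put
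$$G(x):=(|[0,x_1]\setminus S|,x_2,\dots,x_n),\qquad F(x):=\{(G(x),-G(x))\},\qquad K:=\mathbb R^{2n}_+.$$
Every point is a strict minimizer of order two, but $x$ is not sharp when $x_1$ is a density point of $S$.

## 4. Non-sharp strict minimizers of positive measure

**Theorem 4.1.** *Let $\Omega=[-2,2]^n$ and $K=\mathbb R^2_+$. There are a map $F:\Omega\rightrightarrows\mathbb R^2$ with nonempty values and compact convex graph, and a set $N_0\subset\operatorname{int}\Omega$ with $|N_0|>0$, such that every point of $N_0$ is a $(\preceq_l,\phi_\beta)$-strict local minimizer of $F$ for all $\beta>n/(n-1)$, and no point of $N_0$ is sharp.*

We construct first the set, then a family of convex functions, and finally the map.

### 4.1. A tree of pyramids

For $j\ge0$, put
$$\eta_j:=\frac{\kappa}{(j+2)^{1/n}\log(j+2)},\qquad\alpha_0:=\frac1{100},\qquad\alpha_{j+1}:=\eta_j^{n+2}\alpha_j.$$
Here $\kappa>0$ is so small that $\eta_0\le1/100$ and $(32^n+d)\sum_j\eta_j^n\le1/2$.

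A *pyramid of generation $j$*, with apex $q\in\mathbb R^n$, axis $c\in\mathbb R^d$ and height $H$, is the set
$$P=\{q-t\hat w:0\le t\le H,\ \|w-c\|\le\alpha_j\}.$$
We call $t$ the *depth* and $w$ the *slope* of the point $q-t\hat w$ in $P$. The *core* of $P$ is given by
$$32\eta_jH\le t<H,\qquad\|w-c\|\le(1-\eta_j^n)\alpha_j.$$
It lies in $\operatorname{int}P$ and omits a fraction at most $(32^n+d)\eta_j^n$ of the volume of $P$.

The *children* of $P$ are pyramids of generation $j+1$ with the common apex $q':=q-\eta_jH\hat c$. Their axes are all $c'\in2\alpha_{j+1}\mathbb Z^d$ with $\|c'-c\|\le2\alpha_j$. The height $H'$ of each child is the largest one for which it is contained in $P$, namely
$$\frac1{H'}=\max\Big\{\frac1{(1-\eta_j)H},\ \frac{\|c'-c\|+\alpha_{j+1}-\alpha_j}{\eta_j\alpha_jH}\Big\}.\tag{12}$$
The children have disjoint interiors. For two children with axes $c',c''$ and heights $H',H''$, formula (12) and $\alpha_{j+1}\le\eta_j\alpha_j$ give
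$$\eta_jH/2\le H'\le(1-\eta_j)H,\qquad H''/H'\le1+\|c''-c'\|/\alpha_{j+1}.\tag{13}$$

The children cover the core of $P$. Indeed, a point $q-t\hat w$ of the core equals $q'-t'\hat w'$, where
$$t'=t-\eta_jH\ge\tfrac{31}{32}t,\qquad w'-c=\frac t{t'}(w-c).\tag{14}$$
Choose $c'\in2\alpha_{j+1}\mathbb Z^d$ with $\|w'-c'\|\le\alpha_{j+1}$. Then $\|c'-c\|\le2\alpha_j$ and
$$t'(\|c'-c\|+\alpha_{j+1})\le t(1-\eta_j^n)\alpha_j+2t\alpha_{j+1}\le t\alpha_j.$$
By (12), $t'\le H'$.

Start with the pyramid $P_0$ of generation $0$ with apex $0$, axis $0$ and height $1$, and take all its descendants. Let $N$ be the set of points that lie in the core of a descendant of every generation. The pyramids of one generation have disjoint interiors, so the choice of $\kappa$ gives $|N|\ge|P_0|/2$.

Each $b\in N$ lies in a unique chain $P_0\supset P_1(b)\supset P_2(b)\supset\cdots$. Denote the apexes, axes and heights of this chain by $q_j,c_j,H_j$, and the depth of $b$ in $P_j(b)$ by $D_j$. The axes converge to a vector $v(b)$, and
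$$\|c_i-c_j\|\le3\alpha_j\ \ (i\ge j),\qquad\|v(b)-c_j\|\le3\alpha_j,\qquad\operatorname{diam}P_j(b)\le H_j\le e^{-j\eta_j}\to0.\tag{15}$$

For $j\ge1$, set $k_j:=2H_{j-1}/D_j\ge2$. Since $\eta_{i-1}H_{i-1}=D_{i-1}-D_i\le D_i$, we have the telescoping estimate
$$\sum_{i=1}^jk_i\le\frac2{\eta_j}\sum_{i=1}^j\frac{D_{i-1}-D_i}{D_i}\le\frac4{\eta_j}\log\frac1{D_j}.\tag{16}$$

### 4.2. Convex functions increasing along the rays

**Proposition 4.1.** *For each $b\in N$, there is a convex $2$-Lipschitz function $f_b:\mathbb R^n\to\mathbb R_+$ with $f_b(b)=0$ such that*

(a) *$f_b'(x;-\hat v(x))\le0$ for all $x\in N\setminus\{b\}$;*

(b) *for every $\beta>n/d$ there is $r_\beta>0$, independent of $b$, such that $f_b(p)\ge\phi_\beta(\|p-b\|)$ whenever $\|p-b\|\le r_\beta$.*

*Proof.* We use the data of the chain $P_j=P_j(b)$. Let $\tau(p)$ be the last coordinate of $b-p$. For $j\ge1$, define $\ell_j$ on $\mathbb R^n$ by
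$$\ell_j\big(q_j-t\hat c_j+(\zeta,0)\big):=\|\zeta\|-\alpha_jt\qquad(t\in\mathbb R,\ \zeta\in\mathbb R^d).$$
It is a maximum of $2d$ affine functions and is nonpositive on $P_j$. With $S_j:=10\alpha_{j-1}$, put
$$g_j:=\max_{0\le\lambda\le1}\Big\{\lambda^{k_j-1}\ell_j-\Big(1-\frac1{k_j}\Big)S_j\lambda^{k_j}\tau\Big\},\qquad h_j:=\max\{g_j,\ \alpha_{j-1}\operatorname{dist}(\cdot,P_{j-1})\}.\tag{17}$$
Each $h_j$ is convex, nonnegative, $2$-Lipschitz and zero at $b$. Define
$$f_b:=\sup_{j\ge1}\varepsilon_jh_j,\qquad\varepsilon_1:=1,\qquad\varepsilon_{j+1}:=\eta_j^{(2n+5)k_j}\varepsilon_j.$$

(a) Let $x\in N\setminus\{b\}$ and $v:=v(x)$. Let $j$ be the first index with $P_j(x)\ne P_j$. The pyramid $P_j(x)$ has apex $q_j$; denote its axis and height by $\tilde c$ and $\tilde H$. Write
$$x=q_j-t\hat w,\qquad\gamma:=\|w-c_j\|-\alpha_j.$$
Then $\ell_j(x)=\gamma t$ and $\tau(x)=t-D_j$. The point $x$ lies in the core of $P_j(x)$, and $2\alpha_j\le\|\tilde c-c_j\|\le\gamma+2\alpha_j$. Together with (13), this gives
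$$\eta_j^n\alpha_j\le\gamma\le4\alpha_{j-1},\qquad t\ge\eta_j^2H_{j-1},\qquad\tilde H\le4H_j\max\{1,\gamma/\alpha_j\}.\tag{18}$$

*The terms with index larger than $j$ are inactive at $x$.* By (18), $\gamma\ge\eta_j^{2n+2}\alpha_{j-1}$. Take $\lambda=\gamma/S_j$ in (17), and use $\tau(x)<t$ and $k_j\le2^{k_j-1}$. We get
$$g_j(x)\ge(\lambda/2)^{k_j-1}\gamma t\ge\eta_j^{(2n+4)k_j}\alpha_{j-1}H_{j-1}.$$

Now let $i>j$. The points $x$, $b$ and $q_i$ lie in $P_{j-1}$, and $\|c_i-c_{j-1}\|\le3\alpha_{j-1}$. Therefore $\ell_i(x)\le6\alpha_{j-1}H_{j-1}$, while $|\tau(x)|$ and $\operatorname{dist}(x,P_{i-1})$ are at most $H_{j-1}$. Thus $h_i(x)\le16\alpha_{j-1}H_{j-1}$, and
$$\varepsilon_ih_i(x)\le16\eta_j^2\,\varepsilon_jg_j(x)\le\tfrac12\varepsilon_jg_j(x).$$

The functions $\varepsilon_ih_i$ are equi-Lipschitz, and $x\in\operatorname{int}P_{i-1}$ for $i\le j$. Hence $f_b=\max_{i\le j}\varepsilon_ig_i>0$ near $x$. It remains to show that $g_i'(x;-\hat v)\le0$ whenever $i\le j$ and $g_i(x)>0$.

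*The active terms have the right derivative.* The function $g_i$ is the maximum of a compact family of affine functions. By the formula for the directional derivative of such a maximum, it suffices to check that
$$\ell_i'(x;-\hat v)\le(1-1/k_i)S_i\lambda\tag{19}$$
for every $\lambda$ attaining the maximum in (17) at $x$. Such a $\lambda$ is positive because $g_i(x)>0$.

If $\lambda=1$, then (19) follows from $\ell_i'(x;-\hat v)\le\|v-c_i\|\le5\alpha_{i-1}$ and $k_i\ge2$.

If $\lambda<1$, differentiation in $\lambda$ gives $\ell_i(x)=S_i\lambda\tau(x)$, and then $g_i(x)=\lambda^{k_i-1}\ell_i(x)/k_i$. So $\ell_i(x)$ and $\tau(x)$ are positive. This forces $i=j$, and (19) becomes
$$(t-D_j)\,\ell_j'(x;-\hat v)\le(1-1/k_j)\gamma t.\tag{20}$$

There are a coordinate $m$ and a sign $\varsigma$ such that
$$\varsigma(w-c_j)_m=\gamma+\alpha_j,\qquad\ell_j'(x;-\hat v)=\gamma+\varsigma(v-w)_m.$$
The number $\varsigma(\tilde c-c_j)_m$ is at least $\gamma$ and is a multiple of $2\alpha_j$, so it is at least $2\alpha_j$. Hence $\varsigma(w-\tilde c)_m\le\min\{\alpha_j,\gamma\}$.

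Let $w'$ be the slope of $x$ in $P_{j+1}(x)$. By (14), (15) and (18),
$$w'-w=\frac{\eta_j\tilde H}{t-\eta_j\tilde H}(w-\tilde c),\qquad\|v-w'\|\le4\alpha_{j+1}\le4\eta_j^2\min\{\alpha_j,\gamma\}.$$
Since $32\eta_j\tilde H\le t\le\tilde H$ and $D_j\ge32\eta_jH_j$, the last inequality in (18) gives
$$\varsigma(v-w)_m\le\frac{4\eta_j\tilde H}t\min\{\alpha_j,\gamma\}\le\frac{16\eta_jH_j\gamma}t\le\frac{\gamma D_j}{2t}.$$
The left-hand side of (20) is therefore at most $\gamma(t-D_j/2)$. As $D_j/(2t)\ge D_j/(2H_{j-1})=1/k_j$, inequality (20) follows.

(b) Let $r:=\|p-b\|>0$ be small and put $s:=\log(1/r)$. Let $j$ be the least index with $H_j\le r/2$. Then $\operatorname{dist}(p,P_j)\ge r/2$, so
$$f_b(p)\ge\varepsilon_{j+1}\alpha_jr/2.$$
Since $H_{j-1}>r/2$, (15) gives $j\eta_j\le2s$, and (13) gives $D_j\ge\eta_j^2r$. Consequently, as $s\to\infty$ and uniformly in $b$,
$$j\le s^{n/d+o(1)},\qquad1/\eta_j\le s^{1/d+o(1)},\qquad\log(1/D_j)\le2s.$$
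By (16),
$$\log\frac1{\varepsilon_{j+1}\alpha_j}\le C\Big(j+\sum_{i\le j}k_i\Big)\log\frac1{\eta_j}\le s^{n/d+o(1)}.$$
This proves (b). □

### 4.3. The set-valued map

*Proof of Theorem 4.1.* Pick one point of $N$ in each dyadic cube of side at most $1$ that meets $N$, and list these points by decreasing side as $b_1,b_2,\dots$. For $0<\delta<1$, every point of $N$ is within $\delta$ of some $b_m$ with $m\le C\delta^{-n}$. Put
$$N_0:=N\setminus\{b_1,b_2,\dots\},\qquad f_m:=f_{b_m},\qquad s_m:=\frac1{m+1},\qquad a_m:=\frac1{8(m+2)^4}.$$
On $\Omega$ we have $0\le f_m\le8$, so $a_mf_m\le(s_l-s_m)^2$ for $l\ne m$.

For $x\in\Omega$ and $y_1\in[0,1]$, define
$$\Theta(x,y_1):=\sup_m\big\{(1-y_1)^2-(y_1-s_m)^2+a_mf_m(x)\big\}.$$
The expression in braces is affine in $y_1$, with slope in $[-2,0]$. Hence $\Theta$ is jointly convex and continuous, and it is nonincreasing and $2$-Lipschitz in $y_1$. Moreover, $\Theta\le2$ and
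$$\Theta(x,s_m)=(1-s_m)^2+a_mf_m(x).$$
The map
$$F(x):=\{(y_1,y_2):0\le y_1\le1,\ \Theta(x,y_1)\le y_2\le2\}$$
has nonempty values and a compact convex graph.

Equip $\mathbb R^2$ with the Euclidean norm, and let $R(x,x'):=\sup_ma_m(f_m(x')-f_m(x))_+$. We claim that
$$R/3\le\rho\le R.\tag{21}$$
The upper bound follows from $\Theta(x',\cdot)\le\Theta(x,\cdot)+R(x,x')$. For the lower bound, note that $F(x')+K$ lies in the epigraph of a $2$-Lipschitz function extending $\Theta(x',\cdot)$. The point $(s_m,\Theta(x,s_m))\in F(x)$ lies at vertical distance $a_m(f_m(x')-f_m(x))$ below its graph whenever this number is positive.

Let $x\in N_0$ and $\beta>\beta'>n/d$. For small $r:=\|x'-x\|>0$, put $\delta:=\phi_{\beta'}(r/2)/4\le r/2$. Choose $b_m$ within $\delta$ of $x$ with $m\le C\delta^{-n}$. Then $f_m(x)\le2\delta$, and $f_m(x')\ge4\delta$ by Proposition 4.1 (b). By (21),
$$\rho(x,x')\ge\delta^{4n+1}/C\ge\phi_\beta(r)$$
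for small $r$. Thus $x$ is a $(\preceq_l,\phi_\beta)$-strict local minimizer by Lemma 2.1 (c).

Finally, Proposition 4.1 (a) gives $(f_m(x-t\hat v(x))-f_m(x))_+=o(t)$ as $t\downarrow0$, for each $m$. The functions $f_m$ are $2$-Lipschitz and $a_m\to0$, so (21) yields $\rho(x,x-t\hat v(x))=o(t)$. Hence $x$ is not sharp. □

Theorems 3.1 and 4.1 together determine the critical exponent.

**Corollary 4.1.** *Let $n\ge2$ and $\beta>0$. The following assertions are equivalent.*

(a) *For every $K$-convex map with $K$-bounded values on a convex subset of $\mathbb R^n$, almost every $(\preceq_l,\phi_\beta)$-strict local minimizer is sharp.*

(b) *$\beta\le n/(n-1)$.*

**Remark 4.1.** By Corollary 3.1 (a), almost every point of $N_0$ is a strict $\preceq_l$-efficient solution that has no finite order. In particular, the additional assumption in Corollary 3.1 (b) cannot be omitted.

## 5. Conclusions

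For $K$-convex maps with $K$-bounded values on convex subsets of $\mathbb R^n$, all finite orders of $\preceq_l$-strictness define the same solutions up to a null set. On the scale of admissible functions $\phi_\beta$, this coincidence with sharpness persists exactly up to $\beta=n/(n-1)$, the endpoint included. We have not determined the threshold for general $\phi$ with $\log(1/\phi(t))=|\log t|^{n/(n-1)+o(1)}$. It would also be of interest to study the same question for the possibly less order relation of [11, 15].
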